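# Construction of a universal domain of positivity for products of random matrices in dimension at least three

Claude

*Autonomous unpublished manuscript*

This note shows that the description of the domain of positivity given by Grama, Lauvergnat and Le Page [5, Proposition 0.11] cannot be made more explicit in dimension $d\ge3$. Under conditions P1–P4 below, a vector $w$ driven by a product of random matrices avoids the unit ball up to time $n$ with probability of order $n^{-1/2}$ if the harmonic function $V$ is positive at $w$. Otherwise this probability is exponentially small. By [5], the two regimes are separated by the radial graph of an upper semicontinuous function. That function is upper semicomputable when the law is carried by finitely many rational matrices.

We prove a converse. For each $d\ge3$ we construct one law, carried by finitely many rational matrices and satisfying P1–P4, with the following properties.

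- Every upper semicomputable function with values in a fixed short interval occurs exactly, in suitable linear coordinates, as a piece of this graph. Every upper semicontinuous function with values in that interval occurs on a hyperplane section (Theorem 7).
- It is undecidable which regime holds at a rational vector, and the boundary between the regimes has positive Lebesgue measure (Proposition 8).
- Near a flat piece of the boundary, both $1/V$ and the time needed to reach the $n^{-1/2}$ asymptotics exceed every computable function of the inverse distance to that piece (Proposition 9).

The case $d=2$ is left open.

These phenomena do not occur under the additional condition P5 of Grama, Le Page and Peigné [6], which makes the zero set of $V$ convex. The domains computed in [4, Section 2], for an affine recursion and a finite chain, are also elementary. Undecidability is familiar for other questions on matrix products, such as boundedness [1], stabilizability [9] and mortality, recently in dimension two [12]. Those results do not determine a set of starting vectors. We borrow the coding of stacks by affine maps from [10, 11, 13], and our statements are modelled on those of [7] for entropies and [2] for Julia sets. The difficulty here is that every matrix is invertible and may be applied at every step. Entrance into one Euclidean ball must therefore enforce the whole programme and also produce the exact threshold.

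## 1. Notation and known results

Let $(g_n)$ be i.i.d. in $\mathrm{GL}_d(\mathbb R)$ with law $\mu$ and support $S$, and put $G_n=g_n\cdots g_1$. Norms are Euclidean. The conditions of [5, 6] are the following.

**P1.** $\mathbb E\max(\|g_1\|,\|g_1^{-1}\|)^\delta<\infty$ for some $\delta>0$.

**P2.** No finite union of proper non-zero subspaces is invariant under $S$.

**P3.** The closed semigroup generated by $S$ contains a sequence which, after normalization, converges to a matrix of rank one.

**P4.** The exponent $\lambda(\mu)=\lim \frac1n\log\|G_n\|$ is zero.

For $w\ne0$ set
$$\tau_w=\inf\{n\ge1:\|G_nw\|\le1\},\qquad V(w)=\lim_{n\to\infty}\mathbb E(\log\|G_nw\|;\tau_w>n).$$
This is the function $V(x,y)$ of [5] at $x=(\mathrm{Id},\overline w)$, $y=\log\|w\|$. Under P1–P4, the following facts are given by [5, Propositions 0.10–0.12] together with [4, Theorems 2.2 and 2.3].

- $V$ is non-negative and bounded on bounded sets, and
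$$V(w)=\mathbb E(V(G_nw);\tau_w>n).\tag{1}$$
- If $V(w)>0$, then $\mathbb P(\tau_w>n)\sim 2V(w)/(\sigma\sqrt{2\pi n})$, with a constant $\sigma>0$. If $V(w)=0$, this probability decays exponentially.
- For every large enough $\Gamma$,
$$V(w)>0\iff \mathbb P(\|G_nw\|>\Gamma,\ \tau_w>n)>0\ \text{ for some }n\ge1.\tag{2}$$

Fix an integer $\Gamma\ge2$ satisfying (2). A word $(s_1,\dots,s_n)\in S^n$ is an *escape* from $w$ if $\|s_k\cdots s_1w\|>1$ for $1\le k\le n$ and $\|s_n\cdots s_1w\|>\Gamma$. Since these inequalities are strict, (2) says that $V(w)>0$ exactly when $w$ has an escape. Define
$$R_n(w)=\inf_{\substack{1\le j\le n\\ s_1,\dots,s_j\in S}}\max\Big\{\frac1{\|s_1w\|},\dots,\frac1{\|s_{j-1}\cdots s_1w\|},\frac{\Gamma}{\|s_j\cdots s_1w\|}\Big\},\qquad R=\inf_nR_n .$$
Thus $rw$ has an escape of length at most $n$ if and only if $r>R_n(w)$. We call $R$ the *critical radius*, and put $Z=\{0\}\cup\{V=0\}$. Under P5, $V$ is positive outside the closed unit ball $\mathbb B$, so (1) gives $Z=\bigcap_{s\in S}s^{-1}\mathbb B$.

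Put $m=d-1$, $K=[-1,1]^m$ and $K'=(-2,2)^m$. A function $\varphi$ on $K$ is *upper semicomputable* if
$$\varphi(z)=\inf\{t_j:z\in B_j\}$$
for a computable sequence of rational open boxes $B_j\subset\mathbb R^m$ and rationals $t_j$. Dropping the word "computable" gives upper semicontinuity. A real number is upper semicomputable if it is the infimum of a computable sequence of rationals.

**Proposition 1** (General constraints). *Assume P1–P4.*

1. *For $r>0$, $V(rw)>0$ if and only if $r>R(w)$. The function $R$ is finite, upper semicontinuous and homogeneous of degree $-1$. The set $Z$ is compact and depends only on $S$.*
2. *Suppose that $S$ is a finite subset of $\mathrm{GL}_d(\mathbb Q)$. Then $R>0$, and the complement of $Z$ is the union of a computable sequence of rational open boxes. For every $\Psi\in\mathrm{GL}_d(\mathbb Q)$, the function $z\mapsto R(\Psi(1,z))$ is upper semicomputable on $K$.*

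*Proof. Point 1.* The function $R$ is an infimum of continuous functions of degree $-1$, and $R(w)\le\Gamma/\|sw\|$ for any $s\in S$. Hence $Z=\{0\}\cup\{R\ge1\}$ is compact. For two laws with the same support, we may use the same $\Gamma$ in (2).

*Point 2.* We have $R(w)\ge1/\max_{s\in S}\|sw\|$. By Tarski's theorem, one can decide whether a given word is an escape from all points of a given rational polytope. Enumerate the boxes whose points have a common escape. Enumerate also the pairs $(B,t)$, $t>0$, for which the points $t\Psi(1,z)$, $z\in B$, have a common escape. These families give the two assertions, because the inequalities defining an escape are strict. ∎

From now on $d\ge3$, so that $m\ge2$.

## 2. The machine

A *machine* has finitely many states, including $q_{\rm in}$ and $q_{\rm out}$, and finitely many instructions $(q,A,q')$. Here $q\ne q_{\rm out}$, and $A$ is an invertible affine map of $\mathbb R^m$ with rational coefficients. A *run* from $z$ is a path of instructions from $q_{\rm in}$ to $q_{\rm out}$, whose maps are applied successively to $z$. The run is *strict* if all the points obtained lie in $K$, and *loose* if they all lie in $K'$.

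Let $T_\pm(t)=(t\pm1)/2$. A *dyadic cube* of generation $n$ is a product of $m$ intervals of the form $T_{\sigma_1}\cdots T_{\sigma_n}[-1,1]$. For such a cube $I$, let $2I$ be the open cube with the same centre and twice the side.

**Proposition 2** (Universal machine). *There is a machine with the following property. For every recursively enumerable set $\mathcal W$ of pairs of dyadic cubes, there is an invertible rational affine map $P$, with $P(K)\subset K$, such that for all $z\in K$:*

1. *If $(I,I')\in\mathcal W$ and $z\in I$, then some strict run from $Pz$ ends in $I'$.*
2. *Every loose run from $Pz$ ends in $2I'$, for some $(I,I')\in\mathcal W$ with $z\in2I$.*

*Proof. Stacks.* Take a finite alphabet, identified with $\{1,\dots,b\}$. It contains a bottom symbol $\#$, a separator $|$, a letter $\iota$ and the working letters needed below. It also contains one *operation letter* for each of the maps $T_+,T_-,T_+^{-1},T_-^{-1}$ acting on each of the $m$ coordinates. Put
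$$\pi_a(t)=\frac{t+4a}{4b+2},\qquad \pi_{a_1\cdots a_n}=\pi_{a_1}\circ\cdots\circ\pi_{a_n}.$$
Each $\pi_a$ maps $(-2,2)$ into $(0,1)$. A coordinate equal to $\pi_\omega(t)$ is viewed as the stack $\omega$ lying on the *datum* $t\in(-2,2)$. To push $a$ is to apply $\pi_a$, and to pop $a$ is to apply $\pi_a^{-1}$. We have
$$\pi_a^{-1}\pi_{a'\omega}(t)=\pi_\omega(t)+4(a'-a),$$
which lies in $(-2,2)$ only if $a=a'$. So a loose run can pop only the correct letter from a non-empty stack. We place stacks on coordinates 1 and 2. The other coordinates carry only data.

*Writing a programme.* Let $(W_N)$ be the standard enumeration of the recursively enumerable sets of words in the operation letters and $|$. An automaton with two stacks can simulate a Turing machine [8, §8.5]. We take a nondeterministic automaton which starts in $q_{\rm in}$ with stacks $(\#,\iota^N\#)$, guesses a word $\omega$, and tries to verify that $\omega\in W_N$. On success it erases its work and enters a state $q_1$ with stacks $(\varnothing,\omega\#)$.

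Except in its last step, it puts back at once any bottom symbol that it reads. It therefore never pops from an empty stack and leaves the data unchanged. Its pushes and pops are the first instructions of our machine.

*Executing the programme.* We add the following instructions.

- From $q_1$ to $q_1$: pop from stack 2 an operation on a coordinate $i\ne2$, and perform it.
- From $q_1$ to $q_2$: pop $|$ from stack 2 and push $\#$ on stack 1.
- From $q_2$ to $q_2$: pop an operation letter from stack 2 and push it on stack 1.
- From $q_2$ to $q_3$: pop $\#$ from stack 2.
- From $q_3$ to $q_3$: pop from stack 1 an operation on coordinate 2, and perform it.
- From $q_3$ to $q_{\rm out}$: pop $\#$ from stack 1.

Suppose that $\omega=\omega'|\omega''$, where $\omega'$ acts on the coordinates $i\neq2$ and $\omega''$ acts on coordinate 2. A loose run must then perform $\omega'$, perform $\omega''$ in reverse order, and end with empty stacks. No pop is attempted on an empty stack. Each operation acts on a coordinate whose stack is empty. Consequently the run is loose exactly when the data stay in $K'$, and it is strict if the data stay in $K$.

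*Choice of $P$.* Consider a pair $(I,I')$, with sides $I_i=T_{\sigma_1}\cdots T_{\sigma_n}[-1,1]$ and $I_i'=T_{\sigma'_1}\cdots T_{\sigma'_{n'}}[-1,1]$. Associate with it the word $\omega'|\omega''$ which performs on each coordinate $i$, in this order,
$$T_{\sigma_1}^{-1},\dots,T_{\sigma_n}^{-1},\ T_{\sigma'_{n'}},\dots,T_{\sigma'_1}.$$
If $z_i\in I_i$, all the values lie in $[-1,1]$ and the last lies in $I'_i$. If all the values lie in $(-2,2)$, then $z_i\in2I_i$ and the last lies in $2I_i'$.

The words associated with $\mathcal W$ form a set $W_N$. The map
$$Pz=(\pi_\#(z_1),\pi_{\iota^N\#}(z_2),z_3,\dots,z_m)$$
therefore has both properties. ∎

## 3. The matrices

Number the coordinates of $\mathbb R^d$ from $0$ to $m$, with basis $e_0,\dots,e_m$, and put $H=\operatorname{span}(e_2,\dots,e_m)$. We identify an affine map $A$ with the matrix $(1,z)\mapsto(1,Az)$. A matrix $M$ is *admissible* if $Me_1\in H$. This condition is what lets us store the state of the machine without using an extra dimension.

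**Lemma 3.** *An invertible rational affine map is either admissible or a product of two admissible invertible rational affine maps.*

*Proof.* Suppose that $A$ is not admissible. Then $e_1$ and $u=A^{-1}e_2$ are independent vectors of $\operatorname{span}(e_1,\dots,e_m)$. Choose $C\in\mathrm{GL}_m(\mathbb Q)$ with $Ce_1=e_2$ and $Cu=e_1$. Both $C$ and $AC^{-1}$ send $e_1$ to $e_2$. ∎

Let $\kappa,\varepsilon\in(0,1/10)$ be rational. We take $\kappa$ small, and then $\varepsilon$ small in terms of $\kappa$, so as to satisfy the finitely many inequalities met in Sections 4 and 5. Constants in $O(\cdot)$ do not depend on $\kappa$ or $\varepsilon$.

Let $J$ exchange coordinates 1 and 2, and put
$$L\xi=\xi-\kappa\xi_2e_0,\qquad L_*\xi=\xi-\kappa\big(\tfrac32\xi_0+\xi_2\big)e_0 .$$
The *test* is the sequence of admissible matrices $JL,\ J,\ JL^{-1},\ J$. It takes $r(1,z)$ successively to
$$r(1-\kappa z_2,Jz),\qquad r(1-\kappa z_2,z),\qquad r(1,Jz),\qquad r(1,z).\tag{3}$$

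We now turn the machine of Proposition 2 into a finite labelled graph. Replace each instruction $(q,A,q')$ by a path from $q$ to $q'$ with its own new intermediate vertices. Its labels are, in order:

- the map $A$;
- for each of the $2m$ forms $\ell(z)=\pm z_i$, a signed permutation $\Pi_\ell$ with $(\Pi_\ell z)_2=\ell(z)$, then the test, then $\Pi_\ell^{-1}$.

Each affine label is split by Lemma 3 when necessary. Finally, add a vertex $*$ and an edge from $q_{\rm out}$ to $*$ labelled $JL_*$.

The graph itself does not depend on $\kappa$ or $\varepsilon$. Every label is admissible, has entries $O(1)$, and has top row $(1,0,\dots,0)+O(\kappa)$.

For the vertices $q\ne*$, fix angles $\theta_q$ with rational sine and cosine, distinct modulo $\pi$. Put
$$\beta=\max_{q\ne q'}|\cos(\theta_q-\theta_{q'})|<1.$$
Let $U_q$ rotate the plane $(e_0,e_1)$ by $\theta_q$ and fix $H$. Let $U_*$ exchange $e_0$ and $e_m$. For every vertex $q$, define
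$$\Delta=\operatorname{diag}(1,\varepsilon,\varepsilon^2,\dots,\varepsilon^2),\qquad \Phi_q=U_q\Delta .$$

The finite set $S\subset\mathrm{GL}_d(\mathbb Q)$ consists of the *edge matrices* $\Phi_{q'}M\Phi_q^{-1}$, one for each edge from $q$ to $q'$ with label $M$, and the *auxiliary matrices*
$$D=\operatorname{diag}(\tfrac14,\dots,\tfrac14,\varepsilon^{-1}),\qquad \tfrac14\mathrm{Id},\qquad \tfrac14(\mathrm{Id}+E_{ij})\quad(i\ne j),$$
where the $E_{ij}$ are the matrix units.

## 4. Proof of P1–P4

**Proposition 4.** *If $\varepsilon<4^{-m}$, there is a law $\mu$ with support $S$ satisfying P1–P4.*

*Proof.* P1 holds because $S$ is finite, and the powers of $D$ give P3.

A finite union of subspaces which is invariant under $S$ is invariant under $\mathrm{Id}+tE_{ij}$ for all $t\in\mathbb N$. Being an algebraic set, it is then invariant for all real $t$, hence under $\mathrm{SL}_d(\mathbb R)$. This proves P2.

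Since $\det D>1$, we can choose a law $\mu_0$ with support $S$ giving enough mass to $D$ that
$$\lambda(\mu_0)\ge\frac1d\int\log|\det g|\,\mu_0(dg)>0.$$
Put $\mu=(1-p)\mu_0+p\,\delta_{\mathrm{Id}/4}$. Scalar matrices commute with all others, so the law of large numbers gives
$$\lambda(\mu)=(1-p)\lambda(\mu_0)-p\log4.$$
This vanishes for one value $p\in(0,1)$. ∎

We fix this law. Its weights need not be rational, but by Proposition 1 they have no influence on $Z$.

## 5. Proof of the simulation

Put $r_0=1+\frac54\kappa$ and $r_1=1+\frac74\kappa$. Define $\Theta=F^{-1/2}$, where
$$F(z)=\|\Delta JL_*(1,z)\|^2=\big(1-\kappa(\tfrac32+z_2)\big)^2+\varepsilon^2z_2^2+\varepsilon^4\sum_{i\ne2}z_i^2 .$$
The polynomial $F$ is positive and convex, with rational coefficients. At $z=(0,-1,0,\dots,0)$ we have $\Theta\le(1-\kappa/2)^{-1}<r_0$. At $z=(0,1,0,\dots,0)$ we have $\Theta\ge(1-2\kappa)^{-1}>r_1$, provided that $\varepsilon\le\kappa/2$. Hence
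$$[r_0,r_1]\subset\Theta(K).\tag{4}$$

Start from $r(1,z)$, with $r\in[r_0,r_1]$ and $z\in K'$. Call $\xi$ *regular* if it is obtained from such a vector by applying either $JL_*$ or an initial part, possibly empty, of the path of one instruction. By (3), a regular vector satisfies $\xi_0=1+O(\kappa)$ and $\xi_i=O(1)$ for $i\ge1$. For small $\kappa$ and $\varepsilon$, it follows that for every vertex $q$,
$$\tfrac12\le\xi_0\le\|\Phi_q\xi\|\le\xi_0+O(\varepsilon)\le\tfrac32 .\tag{5}$$

**Lemma 5.** *Let $q\ne*$ and let $\xi$ be regular. If $s\in S$ is not the matrix of an edge leaving $q$, then $\|s\Phi_q\xi\|<1$.*

*Proof.* The last coordinate of $\Phi_q\xi$ is $O(\varepsilon^2)$, so $\|D\Phi_q\xi\|\le\frac38+O(\varepsilon)<1$. The other auxiliary matrices have norm at most $1/2$, and (5) applies.

Now let $s=\Phi_{q''}M\Phi_{q'}^{-1}$ with $q'\ne q$. Put $\theta=\theta_q-\theta_{q'}$ and $\xi'=\Phi_{q'}^{-1}\Phi_q\xi$. Then
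$$\xi'_0=\xi_0\cos\theta-\varepsilon\xi_1\sin\theta,\qquad \xi_1'=\varepsilon^{-1}\xi_0\sin\theta+\xi_1\cos\theta,\qquad \xi_i'=\xi_i\quad(i\ge2).$$
Write $\xi'=\xi''+\xi_1'e_1$. The vector $\xi''$ is $O(1)$, and the form of the top row of $M$ gives
$$\|\Delta M\xi''\|\le\beta+O(\kappa+\varepsilon).$$
Since $M$ is admissible, $\Delta Me_1=\varepsilon^2Me_1$. The term $\xi_1'e_1$ therefore contributes only $O(\varepsilon)$. We conclude that
$$\|s\Phi_q\xi\|=\|\Delta M\xi'\|\le\beta+O(\kappa+\varepsilon)<1.\qquad∎$$

**Proposition 6** (Simulation). *Let $z\in K$, $r\in[r_0,r_1]$ and $w=r\Phi_{q_{\rm in}}(1,z)$.*

1. *If a strict run from $z$ ends at a point $z'$ with $\Theta(z')<r$, then $V(w)>0$.*
2. *If $V(w)>0$, then a loose run from $z$ ends at a point $z'$ with $\Theta(z')<r$.*

*Proof.* The matrix of an edge from $q$ to $q'$ with label $M$ sends $\Phi_q\xi$ to $\Phi_{q'}M\xi$.

*Point 1.* Apply the edge matrices along the run. By (3), the coordinate $\xi_0$ is always equal to $r$ or to $r(1-\kappa\ell(x))$, for some point $x\in K$ of the run. It is thus at least $r_0(1-\kappa)>1$, and by (5) the vector stays outside $\mathbb B$.

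The edge to $*$ then produces a vector of norm $r/\Theta(z')>1$, whose last coordinate is at least $1/2$. Applying $D$ repeatedly completes an escape.

*Point 2.* Consider an escape from $w$. We claim that, until the vertex $*$ is reached, it follows the edges of the graph, and that every instruction it completes ends in $K'$.

Indeed, suppose that an instruction is begun at a point of $K'$. The vectors along its path are regular, so Lemma 5 forces the escape to use an outgoing edge at each step. Let $x$ be the image point of the instruction. If $x\notin K'$, then $\ell(x)\ge2$ for one of the tested forms. By (3) and (5), that test produces a vector of norm at most
$$r_1(1-2\kappa)+O(\varepsilon)\le1-\kappa/4+O(\varepsilon)<1,$$
which is impossible along an escape. The claim follows by induction.

All these vectors have norm at most $3/2<\Gamma$, so the escape must reach $*$. It has then performed a loose run, ending at some $z'$. Survival of the edge to $*$ means that $r/\Theta(z')>1$. ∎

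## 6. Statement of the results

**Theorem 7** (Universality). *Let $d\ge3$. There are a law $\mu$ with finite support in $\mathrm{GL}_d(\mathbb Q)$, satisfying P1–P4, and a rational $\eta>0$, with the following properties.*

1. *For every upper semicomputable $\varphi:[-1,1]^{d-1}\to[0,1]$, there is $\Psi\in\mathrm{GL}_d(\mathbb Q)$ such that, for all $z\in[-1,1]^{d-1}$ and $r>0$,*
$$V(r\Psi(1,z))>0\iff r>1+\eta\varphi(z).$$
2. *There is $\Psi\in\mathrm{GL}_d(\mathbb Q)$ such that, for every upper semicontinuous $f:[-1,1]^{d-2}\to[0,1]$, some $u\in[0,1]$ satisfies*
$$R(\Psi(1,x,u))=1+\eta f(x)\quad\text{for all }x\in[-1,1]^{d-2}.$$

*The loss of one dimension in Point 2 is necessary. For no law satisfying P1–P4 and no $\eta>0$ does Point 1 hold for all upper semicontinuous $\varphi$, even with real $\Psi$.*

*Proof.* Take the law of Proposition 4 and $\eta=\kappa/4$, so that $r_0(1+\eta)<r_1$.

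*Point 1.* The function $\psi=r_0(1+\eta\varphi)$ is upper semicomputable, with values in $[r_0,r_1)$. Write $\psi(z)=\inf\{t_j:z\in B_j\}$. Let $\mathcal W$ be the set of pairs $(I,I')$ such that, for some $j$,
$$2I\subset B_j\qquad\text{and}\qquad \Theta>t_j\ \text{ on }\overline{2I'}.\tag{6}$$
The first condition implies $t_j\ge r_0$. By convexity of $F$, the second then amounts to $t_j^2F<1$ at the vertices of $2I'$. Hence $\mathcal W$ is recursively enumerable, and Proposition 2 provides a map $P$. The machine, the law and $\Theta$ were all fixed before $\mathcal W$, so there is no circularity.

Let $z\in K$, $r\in[r_0,r_1]$ and $w=r\Phi_{q_{\rm in}}(1,Pz)$.

Suppose that $V(w)>0$. Propositions 6 and 2 give $(I,I')\in\mathcal W$ and $z'\in2I'$, with $z\in2I$ and $\Theta(z')<r$. By (6),
$$r>\Theta(z')>t_j\ge\psi(z).$$

Conversely, suppose that $r>\psi(z)$. Choose $j$ with $z\in B_j$ and $t_j<r$. By (4), there is $z^*\in K$ with $t_j<\Theta(z^*)<r$. For dyadic cubes $I\ni z$ and $I'\ni z^*$ of large generation, (6) holds and $\Theta<r$ on $I'$. Propositions 2 and 6 then give $V(w)>0$.

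Thus, for $r\in[r_0,r_1]$, we have $V(w)>0$ exactly when $r>\psi(z)$. Since $r_0\le\psi(z)<r_1$, Proposition 1 extends this equivalence to all $r>0$. Take $\Psi=r_0\Phi_{q_{\rm in}}P$.

*Point 2.* We use the classical construction of a universal open set. Let $(B_j,t_j)_{j\ge1}$ enumerate computably all pairs formed by a rational open box of $\mathbb R^{d-2}$ and a rational in $[0,1]$. For $X\subset\{1,2,\dots\}$, put $u_X=\sum_{j\in X}2\cdot3^{-j}$. Define
$$Y_j=\bigcup_{j\in X\subset\{1,\dots,j\}}\big(u_X-\tfrac12 3^{-j},\ u_X+\tfrac32 3^{-j}\big).$$
For any $X$, we have $u_X\in Y_j$ if and only if $j\in X$. The function
$$\varphi(x,u)=\inf\big(\{1\}\cup\{t_j:x\in B_j,\ u\in Y_j\}\big)$$
is upper semicomputable. Let $\Psi$ be given by Point 1 for this function.

Given $f$, let $X$ be the set of $j$ such that $f\le t_j$ on $B_j\cap[-1,1]^{d-2}$. Upper semicontinuity of $f$ gives $\varphi(\cdot,u_X)=f$.

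*Last assertion.* Suppose that $\varphi=a\mathbf 1_{\{z_1\ge0\}}$ is realized by some $\Psi$, where $0<a\le1$. On the open cone generated by $\Psi(\{1\}\times\operatorname{int}K)$, the pointwise oscillation of $\log R$ takes exactly the two values $0$ and $\log(1+\eta a)$. So the supremum of this oscillation on some rational ball equals $\log(1+\eta a)$. There are countably many rational balls, so only countably many $a$ can be realized. ∎

In the remaining statements, $d\ge3$ and $\mu$ is the law constructed above.

**Proposition 8** (The zero set).

1. *The values of $R$ at non-zero rational vectors are exactly the positive upper semicomputable reals.*
2. *No algorithm decides whether $V(w)>0$ for rational $w$, even under the promise that $w\notin\partial Z$.*
3. *The boundary $\partial Z$ has positive Lebesgue measure.*
4. *The volume of $Z$ is not a computable number.*

*Proof. Point 1.* One inclusion follows from Proposition 1. For the other, apply Theorem 7 to constant functions and use the homogeneity of $R$ under rational dilations.

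*Point 2.* Put $\varphi(z)=0$ if $2^{-n-1}<z_1<2^{-n}$ for some $n$ in the halting set, and $\varphi(z)=1$ otherwise. This function is upper semicomputable. Consider the rational vectors
$$w_n=(1+\eta/2)\,\Psi(1,3\cdot2^{-n-2},0,\dots,0).$$
By Theorem 7, $V$ is positive near $w_n$ if $n$ is in the halting set, and zero near $w_n$ otherwise.

*Point 3.* Let $C$ be the Smith–Volterra–Cantor set, which is closed, nowhere dense and of positive measure. The function $\varphi(z)=\mathbf 1_C(z_1)$ is upper semicomputable. The points $r\Psi(1,z)$ with $z\in\operatorname{int}K$, $z_1\in C$ and $1<r\le1+\eta$ lie in $\partial Z$. They form a set of positive measure.

*Point 4.* Choose $\Psi$ with $R(\Psi(1,\cdot))=\alpha$ on $K$, where $\alpha$ is upper semicomputable but not computable. Let $\mathcal C$ be the corresponding open cone. Then
$$\operatorname{vol}(Z\cap\mathcal C)=2^m|\det\Psi|\,\alpha^d/d.$$
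By Proposition 1, the complement of the compact set $Z\setminus\mathcal C$ is the union of a computable sequence of rational open boxes. Hence $\operatorname{vol}(Z\setminus\mathcal C)$ is upper semicomputable. If $\operatorname{vol}Z$ were computable, $\alpha$ could also be approximated computably from below, a contradiction. ∎

The last result gives lower bounds on the time in (2) and on the time needed for the asymptotics to hold. We use Chaitin's number $\Omega\in(0,1)$, through two of its properties [3, Chapter 6]. First, $1-\Omega$ is upper semicomputable. Second, in any computable sequence of rational intervals of finite total length, only finitely many intervals contain $\Omega$.

Put $\alpha=1+\eta(1-\Omega)$, which inherits this second property. Choose $\Psi$ with $R(\Psi(1,\cdot))=\alpha$ on $K$, and set
$$\Sigma_k=\{r\Psi(1,z):z\in K,\ \alpha<r\le\alpha+2^{-k}\}.$$
This slab has volume of order $2^{-k}$ and contains points at distance of order $2^{-k}$ from $Z$.

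**Proposition 9** (Lower bounds). *There are $c,c'>0$ with the following property. For every computable $f:\mathbb N\to\{1,2,\dots\}$, all large enough $k$ and all $w\in\Sigma_k$:*

1. *$V(w)>0$, but every escape from $w$ has length greater than $f(k)$.*
2. *$\mathbb P(\tau_w>n)\le ce^{-c'n}$ for $1\le n\le f(k)$, and $V(w)\le e^{-f(k)}$.*
3. *$\mathbb P(\tau_w>n)\ge f(k)V(w)$ for $1\le n\le f(k)$.*

*Proof. Point 1.* Positivity follows from $r>\alpha$. The numbers
$$\alpha_k=\min_{z\in K}R_{f(k)}(\Psi(1,z))$$
are at least $\alpha$. They are computable uniformly in $k$, since $S$ is finite and rational. Compute rationals $a_k$ with $|a_k-\alpha_k|<2^{-k}$.

For large $k$, the number $\alpha$ lies outside $(a_k-2^{1-k},a_k+2^{1-k})$. Hence $\alpha_k>\alpha+2^{-k}$, and no vector of $\Sigma_k$ has an escape of length at most $f(k)$.

*Point 2.* Let $n\le f(k)$. On $\{\tau_w>n\}$, Point 1 gives $\|G_iw\|\le\Gamma$ for $1\le i\le n$. Fix $j$ with $4^j\ge\Gamma$. On this event, no $j$ consecutive matrices among $g_2,\dots,g_n$ can all equal $\mathrm{Id}/4$. Therefore
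$$\mathbb P(\tau_w>n)\le(1-p^j)^{\lfloor(n-1)/j\rfloor}\le ce^{-c'n}.$$
By (1) and the boundedness of $V$ on bounded sets, $V(w)\le c''e^{-c'f(k)}$ for a constant $c''$. Applying this with a large integer multiple of $f$ gives $V(w)\le e^{-f(k)}$.

*Point 3.* Since $V(w)>0$, (1) shows that $\mathbb P(\tau_w>n)>0$ for every $n$. This probability is then at least $p_0^n$, where $p_0$ is the smallest weight of $\mu$. Point 2, applied with a large integer multiple of $f$, gives $V(w)\le p_0^{f(k)}/f(k)$. ∎

At each $w\in\Sigma_k$, the ratio $\sqrt n\,\mathbb P(\tau_w>n)/V(w)$ converges to $2/(\sigma\sqrt{2\pi})$. For large $k$ it nevertheless stays at least $f(k)$ up to time $f(k)$. So, for this law, the additive error term of [4, Theorem 2.4], transferred to matrices in [5], cannot be replaced by a relative error with a rate computable from $n$ and the distance to $Z$.
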